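# Self-Tuned Slice Thresholds for Guaranteed Robust Tensor PCA: Unknown Rank, and Rank Redundancy in Place of Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust tensor principal component analysis (RTPCA) splits an $I_1\times I_2\times I_3$ tensor into a part of low tubal rank $R$ and a sparse part. Guarantees for scaled gradient descent require incoherence, the true rank, and thresholds computed from the unknown solution. Thresholds learned from the data have had no guarantee. We give a self-supervised rule that learns one weight per horizontal and lateral slice, and we prove that the resulting iteration converges linearly. Its only model input is a bound $\alpha$ on the corrupted fraction of each such slice. Incoherence is replaced by an algebraic condition: deleting a fraction $f$ of the horizontal or lateral slices lowers the average rank by at most $\mu Rf$. Every $\mu$-incoherent tensor satisfies it, and almost every tensor of tubal rank $R$ satisfies it with $\mu=1$, however coherent it is. Under this condition the method corrects adversarial errors whenever $\alpha\le c_0/(\mu RI_3)$, for a very small absolute constant $c_0$. This order is optimal for the class. The error bound shrinks by a factor of four per iteration and does not involve the condition number. Imbalance between the slices enters the iteration count only logarithmically. At the largest admissible $\alpha$, a randomized implementation costs $O(\mu RI_1I_2I_3)$ operations per iteration, up to a logarithm.

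**Index Terms.** Tensor singular value decomposition, robust principal component analysis, parameter learning, unknown rank, Forster scaling.

## I. Introduction

Robust principal component analysis [2] recovers a low-rank matrix from observations with a few arbitrarily large errors. Its tensor version, RTPCA, starts from
$$\mathcal Y=\mathcal X_\star+\mathcal S_\star\in\mathbb R^{I_1\times I_2\times I_3}\tag{1}$$
and seeks the low-rank tensor $\mathcal X_\star$ and the sparse tensor $\mathcal S_\star$. Under the tensor singular value decomposition (t-SVD) [3], low rank means that each frontal slice has rank at most $R$ after a Fourier transform along the third mode. The standard convex estimator [4] uses the tensor nuclear norm (TNN):
$$\min_{\mathcal X,\mathcal S}\ \|\mathcal X\|_*+\lambda\|\mathcal S\|_1\quad\text{s.t.}\quad\mathcal X+\mathcal S=\mathcal Y.\tag{2}$$

Feng, Zhu, Liu, Ravishankar and Huang [1] proposed two cheaper methods based on scaled gradient descent (ScaledGD) [5]. The first, RTPCA-SGD, provably recovers a $\mu$-incoherent tensor of condition number $\kappa$ when each slice has a corrupted fraction at most $10^{-4}/(\mu R^{1.5}I_3^{1.5}\kappa)$. It must be given $R$, and its thresholds are set from $\|\mathcal X_\star\|_\infty$, $\mu$ and $\sigma_{\min}(\mathcal X_\star)$. The second, RTPCA-LSGD, trains the thresholds on $\mathcal Y$, but no theorem covers the training. Recovery with unknown rank is left open in [1].

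This raises two questions. Can the thresholds be learned from $\mathcal Y$ with a proof of recovery? Can learning enlarge the class of recoverable tensors?

We answer both affirmatively. The starting point is a feature stressed in [1]: tensor incoherence constrains only an *average* over frequencies. One scalar weight per slice cannot in general make every Fourier slice incoherent, but for almost every tensor it can balance this average. We show how to learn adequate weights from corrupted data. Our contributions are as follows.

- **Provable learning with unknown rank.** Algorithm 1 adjusts each slice weight according to the residual in that slice. It is given $\alpha$, but neither the multi-rank nor any singular value of $\mathcal X_\star$.
- **Recovery of coherent tensors.** Under rank redundancy (Assumption 1) and $\alpha\le c_0/(\mu RI_3)$, it converges linearly to $\mathcal X_\star$ (Theorem 1). The order of $\alpha$ is optimal. The class contains tensors for which one corrupted entry defeats both (2) and the training loss of [1].
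- **A guarantee for every low-rank tensor.** If $\mathcal X_\star$ is only assumed to have tubal rank at most $R$, the same iteration converges outside an $O(\alpha RI_3)$ fraction of the horizontal and lateral slices.
- **Low cost per iteration.** An iteration takes $O(I_1I_2(I_3+1/\alpha))$ operations, up to a logarithm and with high probability (Proposition 1).

Our proof gives $c_0=2^{-77}$. The results therefore concern orders of growth, and the constants in Algorithm 1 are not tuning advice.

Section II reviews earlier work and Section III fixes notation. Section IV describes the method, and Section V states the theory. Section VI gives two examples, and Section VII concludes. The remaining proofs are in the supplementary material.

## II. Related Works

The averaged incoherence condition goes back to Zhang and Aeron [6]. Under incoherence, program (2) has been analyzed for random [4] and deterministic [7] error patterns. Nonconvex guarantees are known for alternating projections [8] and for ScaledGD [1], [9].

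For incoherent tensors, the order $1/(\mu RI_3)$ is not new. It follows by applying the matrix theorem of Netrapalli *et al.* [10] to the block circulant matrix. That bound deteriorates as soon as a few slices dominate, because $\mu$ then becomes large.

Cai, Liu and Yin [11] learn ScaledGD thresholds from labeled examples. Dong *et al.* [12] and Feng *et al.* [1] use a self-supervised $\ell_1$ loss. The accompanying theorems show that good parameters exist, not that training finds them. Over-specified rank has been treated for matrix sensing [13]. In tensor sensing, unequal multi-ranks make the factorized objective degenerate even when the tubal rank is known [14].

Coherent matrices can be treated by random consensus [15]. That method searches for error-free $(r+1)\times(r+1)$ blocks, which is efficient for error fractions of roughly $1/r^2$. Here the relevant matrix rank is $r=RI_3$.

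Equalizing leverage scores by row weights is the Forster transform [16]. Its existence was characterized by Barthe [17], and Hardt and Moitra [18] connected it with robust subspace recovery. Our Lemma 1 adapts that existence argument to weights shared across frequencies. Lemma 2 is close to the coherence-reducing reweighting of Cohen *et al.* [19]. Row and column weights have also been used for coherent matrix completion [20], [21]. The obstacle in the robust setting, noted in [22, Remark 3.8], is that sparse outliers destroy estimates of leverage scores.

Our algorithm alternates soft thresholding with singular value thresholding [23]. Its slice residuals behave like ridge leverage scores along a decreasing regularization path, a device used in [24]. What we add is the weight rule and its analysis, which never estimates the leverage scores of $\mathcal X_\star$.

## III. Notation and Preliminaries

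The slices $\mathcal A(i,:,:)$ and $\mathcal A(:,j,:)$ are called horizontal and lateral. The frontal slices of $\operatorname{fft}(\mathcal A,[\,],3)$ are the Fourier slices $\widehat{\mathbf A}^{(\omega)}$. We put
$$n_1=I_1I_3,\qquad n_2=I_2I_3 .$$

The bold letter $\mathbf A=\operatorname{bcirc}(\mathcal A)\in\mathbb R^{n_1\times n_2}$ denotes the block circulant matrix of $\mathcal A$. It is unitarily equivalent to the block diagonal matrix of the Fourier slices [3]. Each of its rows lists the entries of one horizontal slice, and each column those of one lateral slice.

We write $\mathbf A_i$ for row $i$, and $\|\cdot\|$ for Euclidean and spectral norms, with $\|\mathcal A\|=\|\mathbf A\|$. The symbol $\vee$ denotes a maximum.

**Definition 1 (Ranks).** The tubal rank of $\mathcal A$ is $\max_\omega\operatorname{rank}\widehat{\mathbf A}^{(\omega)}$. Its average rank is $I_3^{-1}\sum_\omega\operatorname{rank}\widehat{\mathbf A}^{(\omega)}$. For a set $D$ of horizontal slices, the *rank loss* $\delta(D)$ is the decrease in average rank caused by deleting them. Lateral rank loss is defined in the same way.

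**Definition 2 (Leverage).** Let $\mathbf P_\omega$ be the orthogonal projector onto the column space of $\widehat{\mathbf A}^{(\omega)}$. The leverage of horizontal slice $i$ is
$$\ell_i(\mathcal A)=\frac1{I_3}\sum_\omega[\mathbf P_\omega]_{ii}.$$
Lateral leverages use the row spaces. A tensor of tubal rank at most $R$ is *$\mu$-incoherent* if its horizontal leverages are at most $\mu R/I_1$ and its lateral leverages are at most $\mu R/I_2$.

This condition is implied by [1, Assumption 1]. The projector onto the column space of $\mathbf A$ is block circulant with Fourier slices $\mathbf P_\omega$. Each of its rows belonging to slice $i$ therefore has squared norm $\ell_i(\mathcal A)$.

**Definition 3 (Slice weights).** For positive vectors $a$ and $b$, the tensor $a\circ\mathcal A\circ b$ has entries $a_i[\mathcal A]_{ijt}b_j$. Its block circulant matrix is $\mathbf D_a\mathbf A\mathbf D_b$, where $\mathbf D_a=\mathbf I_{I_3}\otimes\operatorname{diag}(a)$. Inverses of vectors are entrywise.

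**Definition 4 (Thresholding).** The operator $\operatorname T_\zeta$ maps each entry $x$ to $\operatorname{sign}(x)(|x|-\zeta)_+$, where $\zeta$ may depend on the entry. The operator $\operatorname{SVT}$ replaces each singular value $\sigma$ by $(\sigma-1)_+$. On a tensor it acts on every Fourier slice, or equivalently on the block circulant matrix.

**Definition 5 (Sparsity).** A tensor, or its block circulant matrix, is *$\alpha$-sparse* if every row has at most $\alpha n_2$ nonzero entries and every column has at most $\alpha n_1$.

## IV. Methods

### A. Model

We allow a dense perturbation $\mathcal N$ and observe
$$\mathcal Y=\mathcal X_\star+\mathcal S_\star+\mathcal N,\tag{3}$$
where $\mathcal S_\star$ is $\alpha$-sparse for a given $\alpha\in(0,1]$. Set $g=2^{-38}$ and
$$\varepsilon_1=\frac g{\sqrt{\alpha n_1}},\qquad\varepsilon_2=\frac g{\sqrt{\alpha n_2}},\qquad\varepsilon=\min(\varepsilon_1,\varepsilon_2),\qquad\gamma=\frac g{\alpha\sqrt{n_1n_2}}.\tag{4}$$

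For fixed weights $a$ and $b$, consider the objective
$$\tfrac12\|\mathbf D_a(\mathbf Y-\mathbf X-\mathbf S)\mathbf D_b\|_F^2+\|\mathbf D_a\mathbf X\mathbf D_b\|_*+\gamma\|\mathbf D_a\mathbf S\mathbf D_b\|_1 .$$
Each iteration minimizes it once in $\mathcal X$, approximately, and once in $\mathcal S$. It then changes the weights.

### B. Algorithm

**Algorithm 1 (RTPCA with self-tuned slice thresholds).**

*Input:* $\mathcal Y$ and $\alpha$.

*Initialization:* Choose $\zeta_0>0$ such that $\mathcal S_0=\operatorname T_{\zeta_0}(\mathcal Y)$ is $\alpha$-sparse. Put $M=\sqrt{n_1n_2}\,\zeta_0$. Set every $a_i$ and $b_j$ to $t_0=\sqrt{\varepsilon/M}$.

*For $k=0,1,2,\dots$:*

1. **Low-rank update.** Form $\mathcal W=a\circ(\mathcal Y-\mathcal S_k)\circ b$. Compute any real $\mathcal L$ with $\|\mathcal L-\operatorname{SVT}(\mathcal W)\|\le\varepsilon$. Put $\mathcal X_k=a^{-1}\circ\mathcal L\circ b^{-1}$.
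2. **Sparse update.** Put $\mathcal S_{k+1}=\operatorname T_\zeta(\mathcal Y-\mathcal X_k)$, using the threshold $\zeta_{ij}=\gamma/(a_ib_j)$ on tube $(i,j)$.
3. **Residuals.** Form
$$\mathcal G=a\circ(\mathcal Y-\mathcal X_k-\mathcal S_k)\circ b,\qquad\mathcal H=a\circ(\mathcal Y-\mathcal X_k-\mathcal S_{k+1})\circ b.$$
4. **Tests.** Accept horizontal slice $i$ if
$$\|\mathcal G(i,:,:)\|_F\vee\|\mathcal H(i,:,:)\|_F\le2000\,\varepsilon_1,$$
and reject it otherwise. Test the lateral slices in the same way, with $\varepsilon_2$.
5. **Weight update.** Multiply the weight of each accepted slice by $2$. Divide the weight of each rejected slice by $16$.

The least threshold that makes $\mathcal S_0$ $\alpha$-sparse is found from order statistics of the slices. It is at most $\|\mathcal X_\star+\mathcal N\|_\infty$, whatever the size of the outliers. If it is zero, any $\zeta_0>0$ may be used.

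### C. Parameter learning

Steps 3–5 replace the backpropagation of [1] and use no ground truth. If every slice is accepted, the thresholds follow a geometric schedule with decay rate $1/4$. A rejected slice has all its thresholds raised, since its weight falls faster than any other weight can rise.

The algorithm may temporarily treat large entries of $\mathcal X_\star$ as outliers. Thus the inclusion $\operatorname{supp}(\mathcal S_k)\subseteq\operatorname{supp}(\mathcal S_\star)$, on which [1] and [11] rely, is unavailable. Two facts take its place.

- Rejection keeps $\mathcal S_k$ sparse and the leading singular vectors of $\mathcal W$ spread out, for any input.
- A slice whose weight is nearly the smallest, relative to an ideal weighting of $\mathcal X_\star$, is always accepted.

The second fact makes a lower bound on the weights double at every iteration.

### D. Computational complexity

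Steps 2–5 cost $O(I_1I_2I_3)$ operations. Step 1 can be carried out by ScaledGD sweeps with unit step size, choosing the factor width separately at each frequency. We count arithmetic operations and, as usual, charge $O(s^2n)$ for the SVD of an $s\times n$ matrix with $s\le n$.

**Proposition 1 (Cost).** For any input and any $\rho\in(0,1/2)$, an iteration of Algorithm 1 can be performed, with probability at least $1-\rho$, in
$$O\big(I_1I_2(I_3+1/\alpha)\log(I_1I_2I_3/\rho)\big)$$
operations.

For $\alpha=c_0/(\mu RI_3)$, this is the per-iteration cost of RTPCA-SGD up to the factor $\mu$ and a logarithm.

## V. Theoretical Results

**Assumption 1 (Rank redundancy).** The tensor $\mathcal X_\star$ satisfies $\delta(D)\le\mu R|D|/I_1$ for every set $D$ of horizontal slices. It satisfies the same bound, with $I_2$ in place of $I_1$, for every set of lateral slices.

**Remark.** Assumption 1 involves ranks only, and it is much weaker than incoherence.

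1. It follows from $\mu$-incoherence, by Lemma 1(a) below.
2. It is unchanged when each slice is multiplied by its own nonzero gain, or convolved along the tubes with its own invertible filter. These operations only rescale rows and columns of the Fourier slices.
3. It holds with $\mu=1$ in general position. Suppose that Fourier slice $\omega$ has rank $R_\omega\le R$ and that any $R_\omega$ of its rows are independent. Deleting $D$ lowers its rank by $(|D|-I_1+R_\omega)_+\le R|D|/I_1$, and columns behave likewise. This covers the t-product of almost every pair of factors of width $R$.

**Assumption 2 (Slice sparsity).** The tensor $\mathcal S_\star$ is $\alpha$-sparse.

This is [1, Assumption 2] without the condition on frontal slices. The locations and values of the errors may depend on $\mathcal X_\star$.

**Theorem 1 (Guaranteed recovery).** Let $c_0=g^2/2$. In (3), suppose that $\mathcal X_\star$ has tubal rank at most $R$ and that Assumption 2 holds. Run Algorithm 1 with this $\alpha$.

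(a) Suppose that Assumption 1 holds and that
$$\alpha\le\frac{c_0}{\mu RI_3}.$$
Then there are gains $u_i,v_j\ge1$, depending only on $\mathcal X_\star$ and $\alpha$, such that
$$\big|[\mathcal X_k-\mathcal X_\star]_{ijt}\big|\vee\big|[\mathcal S_{k+1}-\mathcal S_\star]_{ijt}\big|\le6\,u_iv_j\,4^{-k}M\tag{5}$$
for all $(i,j,t)$ and every $k$ with $4^{-k}M\ge\|\mathcal N\|$. Any $u,v\ge1$ for which $u^{-1}\circ\mathcal X_\star\circ v^{-1}$ is $\mu$-incoherent may be used.

(b) Without the hypotheses of (a), the bound (5) still holds for the same $k$, with suitable gains, whenever $i\in C_1$ and $j\in C_2$. The sets $C_1$ and $C_2$ depend only on $\mathcal X_\star$ and $\alpha$. Each omits at most a fraction $\alpha RI_3/c_0$ of its index range.

**Remark.** Part (a) has three consequences.

- **Exact recovery.** If $\mathcal N=0$, the entrywise error is at most $\eta$ once $k\ge\log_4(6\|u\|_\infty\|v\|_\infty M/\eta)$. For an incoherent tensor one may take $u=v=\mathbf 1$.
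- **Imbalance costs only iterations.** In general position the tolerated fraction is $c_0/(RI_3)$, whatever the coherence and the condition number. Given any upper bound $R'$ on the tubal rank, one may run with $\alpha=c_0/(R'I_3)$ and correct that fraction.
- **Stability.** If $0<\|\mathcal N\|\le M$, stopping at the last admissible $k$ gives error at most $24u_iv_j\|\mathcal N\|$.

The proof uses two lemmas on the existence of ideal weights and two theorems on the iteration.

**Lemma 1 (Balancing).** Let $\mathcal A$ be a tensor with horizontal rank loss $\delta$, and let $\theta>0$.

(a) If $\ell_i(u^{-1}\circ\mathcal A)\le\theta$ for all $i$ and some positive $u$, then $\delta(D)\le\theta|D|$ for all $D$.

(b) If $\delta(D)<\theta|D|$ for all nonempty $D$, then there is $u\ge1$ with $\ell_i(u^{-1}\circ\mathcal A)\le\theta$ for all $i$.

Averaging over frequencies is essential in (b). Suppose that every index dominates the left singular vector of some rank-one Fourier slice. After any weighting, the index with the largest weight still dominates its slice.

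**Lemma 2 (Redundant core).** For every tensor and every $\theta>0$, there is a set $D_0$ of horizontal slices such that $\theta|D_0|\le\delta(D_0)$ and the remaining subtensor satisfies the hypothesis of Lemma 1(b).

From now on a row or column of a block circulant matrix inherits the weight, gain and test result of its slice. Put
$$\beta=2^{16},\qquad\Lambda=16\beta^2,\qquad t_k=2^kt_0 .$$
Note that $\beta^2g=1/64$.

**Theorem 2 (Invariants for arbitrary data).** For any $\mathcal Y$, the following hold at the start of every iteration $k$.

- **(I1)** The tensor $\mathcal S_k$ is $\Lambda\alpha$-sparse.
- **(I2)** For each row $i$ there is a row vector $\mathbf c$ with $\|\mathbf c\|\vee\|\mathbf W_i-\mathbf c\mathbf W\|\le\beta\varepsilon_1$.
- **(I3)** For each row $i$ there is a set $J$ of at most $2000^2\alpha n_2$ columns, outside which row $i$ of $\mathbf D_a\mathbf S_k\mathbf D_b$ has norm at most $\beta\varepsilon_1$.

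The transposed forms of (I2) and (I3) also hold, with $\varepsilon_2$ and $n_1$.

**Theorem 3 (Linear convergence).** Assume (3) and Assumption 2. Let $C_1,C_2$ be index sets and let $u,v\ge1$ be gains on them. Suppose that

- the horizontal leverages of $u^{-1}\circ\mathcal X_\star(C_1,:,:)$ are at most $\varepsilon_1^2$, and
- the lateral leverages of $\mathcal X_\star(:,C_2,:)\circ v^{-1}$ are at most $\varepsilon_2^2$.

Let $i\in C_1$, $j\in C_2$ and $4^{-k}M\ge\|\mathcal N\|$. Then the weights used in iteration $k$ satisfy $a_i\ge t_k/u_i$ and $b_j\ge t_k/v_j$, and (5) holds.

**Proof of Theorem 1.** Apply Lemma 2 to $\mathcal X_\star$ with $\theta=\varepsilon_1^2=g^2/(\alpha I_1I_3)$, and let $C_1$ be the complement of $D_0$. Lemma 1(b) provides $u$ on $C_1$. Construct $C_2$ and $v$ in the same way from the lateral slices. Theorem 3 then gives (5) on $C_1\times C_2$.

Since $\delta(D_0)\le R$, we have $|D_0|/I_1\le\alpha RI_3/g^2$. The lateral count is the same, which proves (b).

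Under the hypotheses of (a), $\mu R/I_1\le\theta/2$. Hence
$$\theta|D_0|\le\delta(D_0)\le\theta|D_0|/2,$$
so $D_0$ is empty. The same holds for the lateral slices.

Finally, lateral weights do not affect horizontal leverages, and conversely. Any gains that make $\mathcal X_\star$ $\mu$-incoherent therefore satisfy the hypotheses of Theorem 3. ∎

## VI. Examples

We report no numerical experiments. Two explicit examples, both with $I_1=I_2=n$, delimit the result.

### A. The order of the corruption level is optimal

Let $m$ be a positive integer with $Rm\le n$, and put $\mu=n/(Rm)$. Let $\mathcal X$ consist of $R$ diagonal blocks of size $m\times m\times I_3$, padded with zeros. Within a block, entry $(i,j,t)$ equals $1$ if $t\equiv mi+j\pmod{I_3}$, and $0$ otherwise.

Every Fourier slice consists of $R$ rank-one blocks with entries of modulus one. So $\mathcal X$ has tubal rank $R$, condition number $1$, and leverages at most $1/m=\mu R/n$. Each horizontal or lateral slice has at most $m$ nonzero entries. Thus $\mathcal X$ is itself $\alpha$-sparse for $\alpha=1/(\mu RI_3)$.

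The decompositions $\mathcal X+0$ and $2\mathcal X+(-\mathcal X)$ give the same observation, and both satisfy Assumptions 1 and 2. No method can therefore improve the order in Theorem 1(a). The ambiguity involves a fraction $Rm/n=\alpha RI_3$ of the slices, so the order in part (b) is also optimal.

### B. Unweighted objectives fail with one error

Let $\mathbf w=(1,\eta,\dots,\eta)^\top$ with $0<\eta\le1/(3n)$. Let $\mathcal X_\star$ have first frontal slice $\mathbf w\mathbf w^\top$ and zeros elsewhere. Every Fourier slice equals $\mathbf w\mathbf w^\top$. Hence $R=\kappa=1$, and Assumption 1 holds with $\mu=1$.

Corrupt entry $(1,1,1)$ by setting it to zero. Then
$$\|\mathcal Y\|_1\le2n\eta+n^2\eta^2<1=\|\mathcal S_\star\|_1 .$$
So $(0,\mathcal Y)$ has a smaller value in (2) than the true pair, for every $\lambda>0$. The training loss of [1], which is proportional to $\|\mathcal Y-\mathcal X\|_1$, also prefers $0$ to $\mathcal X_\star$.

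For $n\ge1/c_0$, Theorem 1(a) applies with $\alpha=c_0/I_3$ and $u=v=(1/\eta,1,\dots,1)$. Algorithm 1 recovers $\mathcal X_\star$, and the imbalance adds $\log_2(1/\eta)$ to the iteration bound.

## VII. Conclusions

Slice-wise thresholds for RTPCA can be learned from a single corrupted tensor, given a bound on the corruption level. Under rank redundancy, the resulting iteration converges linearly at the optimal order of corruption, with no knowledge of the rank and no dependence on the condition number. Setting $I_3=1$ gives the same statement for matrices.

Practical constants remain to be found. It is also open whether learned weights can remove incoherence when the errors are random and occupy a constant fraction of the entries.

---

# Supplementary Material

Section A collects two matrix facts. Section B proves Lemmas 1 and 2. Sections C and D prove Theorems 2 and 3, and Section E proves Proposition 1. We repeatedly use the following consequences of (4):
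$$\gamma\sqrt{\alpha n_2}=\varepsilon_1,\qquad\varepsilon_1\sqrt{\alpha n_1}=\varepsilon_2\sqrt{\alpha n_2}=g .$$

## A. Auxiliary lemmas

**Lemma 3.** If every column of $\mathbf E$ has at most $s$ nonzero entries, then $\|\mathbf E\|\le\sqrt s\max_i\|\mathbf E_i\|$.

*Proof.* For a row vector $\mathbf x$, Cauchy–Schwarz in each column gives $\|\mathbf x\mathbf E\|^2\le s\sum_ix_i^2\|\mathbf E_i\|^2$. ∎

**Lemma 4.** Let $\mathbf W=\sum_l\sigma_l\boldsymbol\phi_l\boldsymbol\psi_l^\top$ be an SVD, and put
$$\mathbf Q=\sum_{\sigma_l>1}(1-\sigma_l^{-1})\boldsymbol\psi_l\boldsymbol\psi_l^\top,\qquad\bar{\mathbf G}=\mathbf W(\mathbf I-\mathbf Q).$$
Then $\operatorname{SVT}(\mathbf W)=\mathbf W\mathbf Q$, $0\preceq\mathbf Q\preceq\mathbf I$, and $\|\bar{\mathbf G}\|\le1$. Moreover:

(a) Every entry of $\mathbf Q$ is bounded in modulus by the largest squared column norm of $\bar{\mathbf G}$.

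(b) For every $\mathbf c$, we have $\|\bar{\mathbf G}_i\|\le\|\mathbf c\|+\|\mathbf W_i-\mathbf c\mathbf W\|$.

(c) For some $\mathbf c$, we have $\|\mathbf c\|^2+\|\mathbf W_i-\mathbf c\mathbf W\|^2=\|\bar{\mathbf G}_i\|^2$.

Parts (b) and (c) also hold for columns.

*Proof.* We have $\bar{\mathbf G}=\sum_l\min(\sigma_l,1)\boldsymbol\phi_l\boldsymbol\psi_l^\top$. This gives the first assertions and the symmetry between rows and columns.

For (a), $Q_{jj}\le\sum_{\sigma_l>1}\psi_{lj}^2$, which is at most the squared norm of column $j$ of $\bar{\mathbf G}$. Positive semidefiniteness then bounds the other entries.

For (b), write $\bar{\mathbf G}_i=\mathbf c\bar{\mathbf G}+(\mathbf W_i-\mathbf c\mathbf W)(\mathbf I-\mathbf Q)$.

For (c), take $\mathbf c=\sum_{\sigma_l>1}\phi_{li}\boldsymbol\phi_l^\top$. Then $\mathbf W_i-\mathbf c\mathbf W=\sum_{\sigma_l\le1}\sigma_l\phi_{li}\boldsymbol\psi_l^\top$, and the two squared norms add up to $\|\bar{\mathbf G}_i\|^2$. ∎

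## B. Proof of Lemmas 1 and 2

Let $\delta_\omega(D)$ be the decrease in the rank of $\widehat{\mathbf A}^{(\omega)}$ when the rows in $D$ are deleted.

*Proof of Lemma 1(a).* Weights do not change ranks, so we may take $u=\mathbf 1$. The number $\delta_\omega(D)$ is the dimension of the space of vectors in the column space that are supported in $D$. The projector onto this space is dominated by $\mathbf P_\omega$, and its diagonal vanishes outside $D$. Taking its trace gives $\delta_\omega(D)\le\sum_{i\in D}[\mathbf P_\omega]_{ii}$. Now average over $\omega$. ∎

*Proof of Lemma 1(b).* Let the columns of $\mathbf U_\omega$ be a basis of the column space of $\widehat{\mathbf A}^{(\omega)}$, omitting zero slices. For $x\in[0,\infty)^{I_1}$ define
$$F(x)=\frac1{I_3}\sum_\omega\log\det\!\big(\mathbf U_\omega^*\operatorname{diag}(e^{-x})\mathbf U_\omega\big)+\theta\sum_ix_i .$$
By the Cauchy–Binet formula, the determinant equals
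$$\sum_B|\det\mathbf U_\omega(B,:)|^2\exp\Big(-\sum_{i\in B}x_i\Big),$$
where $B$ ranges over the row bases of $\mathbf U_\omega$.

Choose $B$ greedily in increasing order of $x_i$, and put $D_s=\{i:x_i>s\}$. Then $|B\cap D_s|=\delta_\omega(D_s)$ for all $s$. Hence $\sum_{i\in B}x_i=\int_0^\infty\delta_\omega(D_s)\,ds$. Keeping only this term of the determinant gives
$$F(x)\ge\int_0^\infty\big(\theta|D_s|-\delta(D_s)\big)\,ds-C\ \ge\ c\|x\|_\infty-C,$$
with $C$ and $c>0$ independent of $x$.

So $F$ attains its minimum on the orthant, and $\partial_iF\ge0$ at a minimizer. Differentiation gives $\partial_iF=\theta-\ell_i(e^{-x/2}\circ\mathcal A)$. Take $u=e^{x/2}$. ∎

*Proof of Lemma 2.* Among the maximizers of $\delta(D)-\theta|D|$, let $D_0$ have the largest cardinality. Comparison with the empty set gives $\theta|D_0|\le\delta(D_0)$.

Let $D$ be nonempty and disjoint from $D_0$. Its rank loss in the remaining subtensor is $\delta(D_0\cup D)-\delta(D_0)$. This is less than $\theta|D|$ by the choice of $D_0$. ∎

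## C. Proof of Theorem 2 (invariants)

We use induction on $k$. Each argument is written for rows and applies equally to columns.

**Base case.** The tensor $\mathcal S_0$ is $\alpha$-sparse, which gives (I1) and (I3). Since $\|\mathcal Y-\mathcal S_0\|_\infty\le\zeta_0$,
$$\|\mathbf W\|\le t_0^2M=\varepsilon\qquad\text{at }k=0.\tag{6}$$
So (I2) holds with $\mathbf c=0$.

**Induction step.** Assume the invariants at iteration $k$. Write $\mathbf L=\mathbf W\mathbf Q+\boldsymbol\Xi$ with $\|\boldsymbol\Xi\|\le\varepsilon$, so that $\mathbf G=\bar{\mathbf G}-\boldsymbol\Xi$. By (I2) and Lemma 4(b),
$$\|\bar{\mathbf G}_i\|\le2\beta\varepsilon_1,\qquad\|\mathbf G_i\|\le(2\beta+1)\varepsilon_1.\tag{7}$$

*Sparsity.* Put $\bar{\mathbf S}=\mathbf D_a\mathbf S_k\mathbf D_b$. Step 2 of the algorithm says that
$$\mathbf D_a\mathbf S_{k+1}\mathbf D_b=\operatorname T_\gamma(\bar{\mathbf S}+\mathbf G).$$
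Thus $\mathbf H$ is $\bar{\mathbf S}+\mathbf G$ with its entries clipped to $[-\gamma,\gamma]$. Using the set $J$ from (I3),
$$\|\mathbf H_i\|\le\gamma\sqrt{|J|}+\beta\varepsilon_1+\|\mathbf G_i\|\le(3\beta+2001)\varepsilon_1\le4\beta\varepsilon_1.\tag{8}$$

On the support of $\mathbf S_{k+1}$, the entries of $\mathbf H$ have modulus $\gamma$. Therefore
$$\big|\operatorname{supp}(\mathbf S_{k+1})_i\big|\le\frac{\|\mathbf H_i\|^2}{\gamma^2}=\frac{\|\mathbf H_i\|^2}{\varepsilon_1^2}\,\alpha n_2.\tag{9}$$
Together with (8) and the column versions, this proves (I1) at iteration $k+1$.

*Change in the weighted data.* Let
$$\boldsymbol\Delta=\mathbf H-\mathbf G=\mathbf D_a(\mathbf S_k-\mathbf S_{k+1})\mathbf D_b .$$
This matrix is $2\Lambda\alpha$-sparse. By (7) and (8), its rows have norm at most $(5\beta+2002)\varepsilon_1\le6\beta\varepsilon_1$. Lemma 3 gives
$$\|\boldsymbol\Delta\|\le6\beta g\sqrt{2\Lambda}\le34\beta^2g\le1.$$

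Let $p_i,q_j\in\{2,1/16\}$ be the factors applied in Step 5. The next weighted matrix is $\mathbf W^+=\mathbf D_p(\mathbf W+\boldsymbol\Delta)\mathbf D_q$. Given $\mathbf c$, put $\mathbf c^+=p_i\,\mathbf c\,\mathbf D_p^{-1}$. Then
$$\mathbf W_i^+-\mathbf c^+\mathbf W^+=p_i\big(\mathbf W_i-\mathbf c\mathbf W+\boldsymbol\Delta_i-\mathbf c\boldsymbol\Delta\big)\mathbf D_q .$$
It follows that
$$\|\mathbf W_i^+-\mathbf c^+\mathbf W^+\|\le2p_i\big(\|\mathbf W_i-\mathbf c\mathbf W\|+\|\boldsymbol\Delta_i\|+\|\mathbf c\|\big).\tag{10}$$

*Rejected rows.* Keep the vector $\mathbf c$ from (I2). Since $p_i=1/16$ is the smallest factor, $\|\mathbf c^+\|\le\|\mathbf c\|\le\beta\varepsilon_1$. The right side of (10) is at most
$$\tfrac18(\beta+6\beta+\beta)\varepsilon_1=\beta\varepsilon_1 .$$
So (I2) persists.

Keep also the set $J$. Outside $J$, the row $\operatorname T_\gamma(\bar{\mathbf S}_i+\mathbf G_i)$ has norm at most $(3\beta+1)\varepsilon_1$. Reweighting multiplies each of its entries by at most $1/8$. So (I3) persists.

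*Accepted rows.* The test gives $\|\bar{\mathbf G}_i\|\le2001\varepsilon_1$ and $\|\boldsymbol\Delta_i\|\le4000\varepsilon_1$. Take a new $\mathbf c$ from Lemma 4(c). Then
$$\|\mathbf c^+\|\le32\cdot2001\,\varepsilon_1\le\beta\varepsilon_1,$$
and the right side of (10) is at most $4(2001+4000+2001)\varepsilon_1\le\beta\varepsilon_1$. This is (I2).

By (9), row $i$ of $\mathbf S_{k+1}$ has at most $2000^2\alpha n_2$ nonzero entries. Taking $J$ to be its support gives (I3). ∎

## D. Proof of Theorem 3 (linear convergence)

Call a row a *core row* if its slice lies in $C_1$. We consider only iterations with $4^{-k}M\ge\|\mathcal N\|$. At iteration $k$, put
$$\mathbf Z=\mathbf D_a(\mathbf X_\star+\mathbf N)\mathbf D_b,\qquad\mathbf E=\mathbf D_a(\mathbf S_\star-\mathbf S_k)\mathbf D_b,\qquad r_i=\frac{a_iu_i}{t_k}.$$
Thus $\mathbf W=\mathbf Z+\mathbf E$, and $r_i$ compares the current weight with the ideal weight $t_k/u_i$. We prove by induction that every core row satisfies
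$$r_i\ge1,\qquad\|\mathbf E_i\|\le24\,r_i\varepsilon_1.\tag{11}$$

A tilde will mean that we keep only the core rows and divide row $i$ by $r_i$. This places the ideal weights on the rows and leaves the algorithm's weights on the columns. In particular, $\tilde{\mathbf Z}$ consists of the core rows of $t_k\mathbf D_u^{-1}(\mathbf X_\star+\mathbf N)\mathbf D_b$.

Let $\mathbf P$ project onto the column space of $\operatorname{bcirc}(u^{-1}\circ\mathcal X_\star(C_1,:,:))$. Weights at most double in each iteration, so $b_j\le t_k$ for all $j$. With the leverage hypothesis, this gives
$$\|\mathbf P_i\|\le\varepsilon_1,\qquad\|(\mathbf I-\mathbf P)\tilde{\mathbf Z}\|\le t_k^2\|\mathcal N\|\le\varepsilon.\tag{12}$$

**Base case.** At $k=0$ we have $r_i=u_i\ge1$, and $\mathbf E$ is $2\alpha$-sparse. Let $m=\max_i\|\tilde{\mathbf E}_i\|$, and write
$$\tilde{\mathbf E}=(\mathbf I-\mathbf P)\tilde{\mathbf W}-(\mathbf I-\mathbf P)\tilde{\mathbf Z}+\mathbf P\tilde{\mathbf E}.$$
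By (6), (12) and Lemma 3, $m\le2\varepsilon+\sqrt2\,gm$. Hence $m\le3\varepsilon_1$, which proves (11).

**Induction step.** Assume (11) at iteration $k$.

*Step 1: the current model explains the true rows.* By (I1), $\mathbf E$ is $2\Lambda\alpha$-sparse. Lemma 3 and (11) give $\|\tilde{\mathbf E}\|\le24g\sqrt{2\Lambda}\le1$. Since $r_i\ge1$, we also have $\|\tilde{\mathbf W}(\mathbf I-\mathbf Q)\|\le\|\bar{\mathbf G}\|\le1$. Hence $\|\tilde{\mathbf Z}(\mathbf I-\mathbf Q)\|\le2$.

Split $\tilde{\mathbf Z}=\mathbf P\tilde{\mathbf Z}+(\mathbf I-\mathbf P)\tilde{\mathbf Z}$ and apply (12). For each core row this yields
$$\|\mathbf Z_i(\mathbf I-\mathbf Q)\|\le3\,r_i\varepsilon_1.\tag{13}$$

*Step 2: the current model does not absorb sparse errors.* By the column form of (7) and Lemma 4(a), the entries of $\mathbf Q$ have modulus at most $4\beta^2\varepsilon_2^2$. Put $s=2\Lambda\alpha n_2$. Any submatrix of $\mathbf Q$ with at most $s$ rows and $s$ columns has norm at most
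$$4s\beta^2\varepsilon_2^2=128\beta^4g^2=\tfrac1{32}.$$

The row $\mathbf E_i$ has at most $s$ nonzero entries. So on any set $J$ of at most $s$ columns, $\mathbf E_i\mathbf Q$ has norm at most $\|\mathbf E_i\|/32\le r_i\varepsilon_1$. This also holds for every singleton $J$, because $\mathbf E_i=0$ when $s<1$.

Now $\mathbf L-\mathbf Z=\mathbf E\mathbf Q-\mathbf Z(\mathbf I-\mathbf Q)+\boldsymbol\Xi$. For all such $J$, (13) therefore gives
$$\big\|(\mathbf L-\mathbf Z)_i|_J\big\|\le5\,r_i\varepsilon_1.\tag{14}$$

*Step 3: the sparse error contracts.* Let $\mathbf E'=\mathbf D_a(\mathbf S_\star-\mathbf S_{k+1})\mathbf D_b$. We have
$$\mathbf D_a\mathbf S_{k+1}\mathbf D_b=\operatorname T_\gamma(\mathbf D_a\mathbf S_\star\mathbf D_b+\mathbf Z-\mathbf L).$$
Hence $|E'_{ij}|\le|L_{ij}-Z_{ij}|$ off the support of $\mathbf S_\star$, and $|E'_{ij}|\le|L_{ij}-Z_{ij}|+\gamma$ on it.

By (I1) at iteration $k+1$, the row $\mathbf E'_i$ has at most $s$ nonzero entries. Applying (14) to its support gives
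$$\|\mathbf E'_i\|\le5r_i\varepsilon_1+\gamma\sqrt{\alpha n_2}\le6\,r_i\varepsilon_1.\tag{15}$$

After reweighting, the error row is $p_i\mathbf E'_i\mathbf D_q$ and the ratio is $r_i^+=p_ir_i/2$. The norm of this row is at most $12p_ir_i\varepsilon_1=24r_i^+\varepsilon_1$. This is the second half of (11) at iteration $k+1$.

*Step 4: rows near their ideal weight are accepted.* We have
$$\mathbf G=(\mathbf Z+\mathbf E)(\mathbf I-\mathbf Q)-\boldsymbol\Xi,\qquad\mathbf H=\mathbf G+\mathbf E'-\mathbf E .$$
By (11), (13) and (15),
$$\|\mathbf G_i\|\le28\,r_i\varepsilon_1,\qquad\|\mathbf H_i\|\le58\,r_i\varepsilon_1 .$$
Since $58\cdot32<2000$, every core row with $r_i\le32$ is accepted.

An accepted row has $r_i^+=r_i\ge1$. A rejected row has $r_i>32$, and so $r_i^+=r_i/32>1$. This completes the induction.

**Conclusion.** The first half of (11) says that $a_i\ge t_k/u_i$ on $C_1$. The transposed argument gives $b_j\ge t_k/v_j$ on $C_2$.

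Take $J=\{j\}$ in (14), and divide (14) and (15) by $a_ib_j$. For a core row and a core column this gives
$$\big|[\mathbf X_k-\mathbf X_\star-\mathbf N]_{ij}\big|\le\frac{5\varepsilon_1u_iv_j}{t_k^2},\qquad\big|[\mathbf S_{k+1}-\mathbf S_\star]_{ij}\big|\le\frac{6\varepsilon_1u_iv_j}{t_k^2}.$$
The transposed argument gives the same bounds with $\varepsilon_2$, so they hold with $\varepsilon$. Finally, $\varepsilon/t_k^2=4^{-k}M$ and $|N_{ij}|\le\|\mathcal N\|\le4^{-k}M$. This proves (5). ∎

## E. Proof of Proposition 1 (cost)

*Total width.* Let $s_\omega$ be the number of singular values of $\widehat{\mathbf W}^{(\omega)}$ above $1/2$. Each contributes at least $1/4$ to $\|\bar{\mathbf G}\|_F^2$. By (7),
$$\sum_\omega s_\omega\le4n_1(2\beta\varepsilon_1)^2=\frac{16\beta^2g^2}{\alpha}\le\frac1\alpha.\tag{16}$$

*Procedure.* Treat one Fourier slice $\mathbf A=\widehat{\mathbf W}^{(\omega)}$ from each conjugate pair, and obtain the other by conjugation. Use real Gaussians for self-conjugate slices and complex Gaussians otherwise. Let $n=I_1\vee I_2$, let $h$ be an integer fixed below, and put $\mathbf B=(\mathbf A\mathbf A^*)^h\mathbf A$.

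For $s=1,2,4,\dots$, draw a Gaussian matrix $\boldsymbol\Omega$ with $s$ columns. Starting from $\mathbf V=\boldsymbol\Omega$, alternate the unit-step ScaledGD updates
$$\mathbf U\leftarrow\mathbf A\mathbf V(\mathbf V^*\mathbf V)^\dagger,\qquad\mathbf V\leftarrow\mathbf A^*\mathbf U(\mathbf U^*\mathbf U)^\dagger .$$
After $h+1$ updates of $\mathbf U$, its range is that of $\mathbf B\boldsymbol\Omega$. Let $\boldsymbol\Pi$ be the orthogonal projector onto this range.

Draw a fresh Gaussian vector $\mathbf z$. If $\|(\mathbf I-\boldsymbol\Pi)\mathbf B\mathbf z\|\le2^{-h}$, stop and return $\operatorname{SVT}(\boldsymbol\Pi\mathbf A)$. If $s$ reaches or exceeds $\min(I_1,I_2)$, compute $\operatorname{SVT}(\mathbf A)$ directly instead.

*Termination.* Let $\boldsymbol\Omega_1$ and $\boldsymbol\Omega_2$ be the coordinates of $\boldsymbol\Omega$ along the first $s$ and the remaining right singular vectors of $\mathbf B$. When $\boldsymbol\Omega_1$ is invertible, [25, Theorem 9.1] gives
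$$\|(\mathbf I-\boldsymbol\Pi)\mathbf B\|^2\le\sigma_{s+1}(\mathbf B)^2\big(1+\|\boldsymbol\Omega_2\|^2\|\boldsymbol\Omega_1^{-1}\|^2\big).$$

Standard Gaussian tail and small-ball bounds, with a union bound, give a number $\Gamma$ polynomial in $I_1I_2I_3/\rho$ with the following property. With probability at least $1-\rho$, for all slices and all widths,

- $\|(\mathbf I-\boldsymbol\Pi)\mathbf B\|\le\Gamma\sigma_{s+1}(\mathbf A)^{2h+1}$, and
- the test statistic is within a factor $\Gamma$ of $\|(\mathbf I-\boldsymbol\Pi)\mathbf B\|$.

Take $2^h\ge\Gamma^2$. The test then succeeds once $s\ge s_\omega$. Whenever it succeeds, $\|(\mathbf I-\boldsymbol\Pi)\mathbf B\|\le\Gamma2^{-h}$.

*Accuracy.* Let $\mathbf L_0=\operatorname{SVT}(\mathbf A)$. Since $(\sigma-1)_+\le\sigma^{2h+1}$,
$$\xi:=\|(\mathbf I-\boldsymbol\Pi)\mathbf L_0\|_F\le\sqrt n\,\Gamma2^{-h}.$$

The function $f(\mathbf L)=\frac12\|\mathbf A-\mathbf L\|_F^2+\|\mathbf L\|_*$ is $1$-strongly convex and is minimized at $\mathbf L_0$ [23]. Among matrices with $\mathbf L=\boldsymbol\Pi\mathbf L$, it is minimized at $\operatorname{SVT}(\boldsymbol\Pi\mathbf A)$. Using $\|\boldsymbol\Pi\mathbf L_0\|_*\le\|\mathbf L_0\|_*$ and $\|\mathbf A-\mathbf L_0\|_F\le\sqrt n$, we obtain
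$$\|\operatorname{SVT}(\boldsymbol\Pi\mathbf A)-\mathbf L_0\|_F^2\le2\big(f(\boldsymbol\Pi\mathbf L_0)-f(\mathbf L_0)\big)\le2\sqrt n\,\xi+\xi^2 .$$
Because $\varepsilon\ge g/\sqrt{nI_3}$, a choice $h=O(\log(I_1I_2I_3/\rho))$ makes the right side at most $\varepsilon^2$ for every slice. This is the accuracy required in Step 1.

*Cost.* Slice $\omega$ takes $O(hI_1I_2(1+s_\omega))$ operations. Summing with (16) and adding the FFTs proves the proposition. ∎
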